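# Elitist Regression on Gabor Systems: Chords Become Arpeggios

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mixed norm $\ell_{1,q}$ is used in time-frequency regression to retain a few frequencies in each time frame. We determine how many are retained when the frames overlap strongly and the signal is observed in white noise. The expected total number of coefficients beyond one per frame is bounded independently of the number of frames. In continuous time, the estimate almost surely uses at most one frequency at each instant, and this property characterizes the windows that are not band-limited. For the Gaussian window and noise level $\sigma$, the estimate of every signal is a succession of $O(\sqrt{\log(1/\sigma)})$ notes on average. For a chord of two equal tones, the number of notes equals, up to an additive constant, the number of Fourier coefficients of the window that exceed $\sigma$.

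*Key words:* Mixed norms, Elitist lasso, Gabor systems, Degrees of freedom, Bang-bang solutions

## 1. Introduction

Mixed norms are a standard way of imposing structure on a sparse expansion. Among them, Kowalski [6] singled out the norms $\ell_{1,q}$, $q>1$, which make the coefficients of a group compete with each other. The case $q=2$ is called the *elitist lasso*. He applied it to the Gabor expansion of a trumpet signal, with one group per time frame, so that the number of partials could vary between frames [6, Section 5.1 and Remark 9].

The usual picture of this estimator comes from orthonormal bases, where it is explicit [6, Proposition 4]. Take unit weights, $q=2$ and regularization parameter $\lambda$. If $a_1\ge a_2$ are the two largest moduli in a group, both survive exactly when $a_2>\lambda(a_1-a_2)$. Two partials of comparable strength are thus kept in every frame, and a small noise does not change this.

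Gabor systems with a short hop are far from orthonormal. We ask how many frequencies per frame the estimator keeps in that case. The answer is at most one, in all but a bounded number of frames. In the limit of continuous time the estimator is *monophonic*, and it can render simultaneous partials only by alternating between them.

The speed of this alternation obeys a Nyquist law. Take a Gaussian window, and let $[-B,B]$ be the band on which its spectrum exceeds the noise level. For a chord of two equal tones, both tones are present in every frame until the number of frames reaches $2B+O(1)$. However many frames are added after that, at most $2B+O(1)$ contain both tones. In continuous time the estimate consists of $2B+O(1)$ notes.

Section 2 defines the problem and reviews earlier work. Section 3 treats arbitrary windows. Section 4 bounds the number of notes for the Gaussian window, and Section 5 gives the sharp count for a chord. The longer proofs are in the Appendix.

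## 2. Elitist regression on Gabor systems

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, let $\mathcal H=L^2(\mathbb T)$ with normalized measure, and put $e_n(u)=e^{inu}$. We write $(\cdot,\cdot)=\operatorname{Re}\langle\cdot,\cdot\rangle$. Fix a window $g\in\mathcal H\setminus\{0\}$, with Fourier coefficients $\gamma_n$, and a finite set $\Lambda\subset\mathbb Z$ of $L\ge2$ channels. The atoms are
$$g_{t,\ell}(u)=g(u-t)e^{i\ell(u-t)},\qquad \hat g_{t,\ell}(n)=\gamma_{n-\ell}e^{-int}.$$

For a finite number $K$ of frames, $\tau_K$ is the uniform probability on $\{2\pi k/K:0\le k<K\}$. For $K=\infty$ it is the normalized Lebesgue measure. The mixed norm of a family of coefficients $x=(x_\ell(t))$ is
$$\|x\|_{p,q}=\Big(\int\Big(\sum_{\ell\in\Lambda}|x_\ell(t)|^p\Big)^{q/p}d\tau_K(t)\Big)^{1/q},$$
with a maximum over $\ell$ when $p=\infty$. Throughout, $1<q<\infty$ and $1/q+1/q'=1$. The synthesis and analysis operators are
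$$Ax=\int\sum_\ell x_\ell(t)g_{t,\ell}\,d\tau_K(t),\qquad V_\ell h(t)=\langle h,g_{t,\ell}\rangle=\sum_n\hat h(n)\overline{\gamma_{n-\ell}}\,e^{int}.\tag{1}$$

We observe $y=s+\sigma b$, where $s\in\mathcal H$, $\sigma>0$, and $b$ is complex white noise. This means that the real and imaginary parts of the $\hat b(n)$ are independent standard normal variables. The series for $V_\ell b$ converges almost surely in $L^{q'}(\tau_K)$, so we may define
$$(y,Ax)=\operatorname{Re}\int\sum_\ell V_\ell y\;\overline{x_\ell}\,d\tau_K .$$
For $\lambda>0$, the estimator minimizes
$$\Phi(x)=\tfrac12\|Ax\|^2-(y,Ax)+\frac\lambda q\|x\|_{1,q}^q.\tag{2}$$
For finite $K$ this is the functional (15) of [6] with $p=1$, in the variable $x/K$ and with parameter $\lambda K^{q-1}$. The constant $\frac12\|y\|^2$ has been dropped.

**Definition 1** *Channel $\ell$ is active at time $t$ if $x_\ell(t)\ne0$. We call $x$ monophonic if at most one channel is active at $\tau_K$-almost every time. For finite $K$, the excess of $x$ is*
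$$\operatorname{ex}(x)=\sum_t\big(\#\{\ell:x_\ell(t)\neq0\}-1\big)^+ .$$

**Proposition 1** *The functional $\Phi$ has a minimizer. Given $x$, put $f=Ax$, $h=(y-f)/\lambda$ and $\mu(t)=\max_\ell|V_\ell h(t)|$. Then $x$ is a minimizer if and only if, for almost every $t$,*
$$x_\ell(t)=\omega_\ell(t)\,\mu(t)^{q'-2}\,V_\ell h(t),\tag{3}$$
*where $\omega(t)$ is a probability vector carried by the channels that attain $\mu(t)$, and $x(t)=0$ if $\mu(t)=0$. Every minimizer satisfies*
$$\|x\|_{1,q}\le(\|Vy\|_{\infty,q'}/\lambda)^{q'-1}.\tag{4}$$
*If $f$ and $\tilde f$ come from minimizers for the data $y$ and $\tilde y$, then*
$$\|f-\tilde f\|^2\le(y-\tilde y,f-\tilde f).\tag{5}$$
*In particular, $y$ determines $f$ and $h$.*

**PROOF.** The functional is convex, continuous and coercive on a reflexive space. With $\Psi=\frac1q\|\cdot\|_{1,q}^q$, its minimizers are characterized by $Vh\in\partial\Psi(x)$. By the equality cases of the Hölder and Young inequalities, this inclusion is (3). Pairing it with $x$ gives $\|f\|^2+\lambda\|x\|_{1,q}^q=(y,Ax)$, and (4) follows. Inequality (5) is the monotonicity of $\partial\Psi$. ∎

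### 2.1. *Related results in the literature*

The elitist lasso was introduced in [7,6], and is known in statistics as the exclusive lasso [12]. Campbell and Allen [3] compute its degrees of freedom and point out that it need not select a single variable per group.

Clason, Rund, Kunisch and Barnard [4] use the same penalty, in continuous time, to promote switching controls. They derive (3) for real coefficients and $q=2$. They also note that general conditions for perfect switching are hard to give [4, Remark 3.2]. In particular cases, time analyticity can be used, as in Zuazua [13].

Deterministic bounds on the excess follow from the Shapley–Folkman lemma [9] or from representer theorems [2]. These bounds are of the order of the number of real measurements. Here that number is the real rank of $A$, which can be $2KL$, so they give no information.

We use two classical ideas. The divergence in Stein's formula [10] is related to the dimension of the face containing the estimate [8,11,3]. Bang-bang theorems can be proved by showing that a face is either a point or infinite-dimensional [1]. Combining them gives the results of Section 3. To our knowledge, neither those results nor the counts of Sections 4 and 5 have appeared before.

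## 3. Estimation with an arbitrary window

### 3.1. *A bound that does not depend on the number of frames*

Let $x$ be a minimizer. A *transfer* is a family $z_\ell(t)=\beta_\ell(t)x_\ell(t)$, where the $\beta_\ell$ are real, measurable and bounded, and $\sum_\ell\beta_\ell(t)|x_\ell(t)|=0$. It moves amplitude between the active channels of each frame. For small $\epsilon$, the families $x\pm\epsilon z$ still have the form (3) with the same $h$. Hence
$$Vh\in\partial\Psi(x\pm\epsilon z).\tag{6}$$
Let $F(x)$ be the real vector space of all $Az$, where $z$ is a transfer.

Let $c_L$ be a constant such that $(\mathbb E\max_\ell|\zeta_\ell|^{q'})^{1/q'}\le c_L$ for any $L$ variables $\zeta_\ell$ distributed like $\hat b(0)$. One can take $c_L=C_q\sqrt{\log L}$.

**Proposition 2** *Let $K\le\infty$. There is a random variable $D$ such that, almost surely, $\dim F(x)\le D$ for every minimizer $x$. For every finite $S\subset\mathbb Z$,*
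$$\mathbb ED\le2|S|+\frac{c_L\,\delta(S)}{\sigma}\Big(\frac{\|g\|(\|s\|+c_L\sigma)}{\lambda}\Big)^{q'-1},\qquad \delta(S)^2=\max_{\ell\in\Lambda}\sum_{n\notin S}|\gamma_{n-\ell}|^2.\tag{7}$$

**PROOF.** Enumerate the real orthonormal basis $\{e_n,ie_n\}$ as $(\varepsilon_j)$, and write $b=\sum\xi_j\varepsilon_j$. By (4) and (5), $f$ is a continuous function of $Vy$, hence measurable.

Fix $j$, and let $f_u,h_u$ correspond to the data $y+u\varepsilon_j$, $u\in\mathbb R$. By (5), $u\mapsto f_u$ is a 1-Lipschitz map into $\mathcal H$, so it is differentiable almost everywhere. By Fubini's theorem, almost surely its derivative $w_j$ at $u=0$ exists for every $j$. Inequality (5) gives
$$\|w_j\|^2\le(w_j,\varepsilon_j)\le1.$$
Define $D=\sum_j(w_j,\varepsilon_j)$.

Let $x$ be a minimizer and $z$ a transfer. By (6) and monotonicity,
$$(h_u-h,\;f_u-f\mp\epsilon Az)\ge0.$$
Here $f_u-f=O(u)$ and $\lambda(h_u-h)=u(\varepsilon_j-w_j)+o(u)$. Dividing by $u$ and letting $u\downarrow0$ gives $(\varepsilon_j-w_j,Az)=0$. If $P$ is the real orthogonal projection onto the closure of $F(x)$, then $P\varepsilon_j=Pw_j$. Therefore
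$$\dim F(x)=\sum_j\|P\varepsilon_j\|^2\le\sum_j\|w_j\|^2\le D .$$

It remains to bound $\mathbb ED$. The frequencies in $S$ contribute at most $2|S|$. Let $b'$ be the part of $b$ on a finite set of frequencies outside $S$. Gaussian integration by parts gives $\sigma\,\mathbb E(w_j,\varepsilon_j)=\mathbb E[\xi_j(f,\varepsilon_j)]$. So these frequencies contribute
$$\sigma^{-1}\mathbb E(b',f)\le\sigma^{-1}\,\mathbb E\Big[\|Vb'\|_{\infty,q'}\,(\|Vy\|_{\infty,q'}/\lambda)^{q'-1}\Big],$$
where we used (4). Each $V_\ell b'(t)$ is distributed as $\hat b(0)$ times a number at most $\delta(S)$. Likewise, $V_\ell b(t)$ is distributed as $\|g\|\hat b(0)$. Hence
$$(\mathbb E\|Vb'\|_{\infty,q'}^{q'})^{1/q'}\le c_L\delta(S),\qquad(\mathbb E\|Vy\|_{\infty,q'}^{q'})^{1/q'}\le\|g\|(\|s\|+c_L\sigma).$$
Hölder's inequality and monotone convergence give (7). ∎

**Theorem 1** *Let $K<\infty$, and let $x$ be a minimizer with the fewest nonzero coefficients. Then $\mathbb E\operatorname{ex}(x)$ is at most the right-hand side of (7), which does not depend on $K$. In particular, as $\sigma\to0$,*

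- *$\sup_K\mathbb E\operatorname{ex}(x)=O(\sigma^{-2/(2r+1)})$ if $\gamma_n=O(|n|^{-r})$ with $r>1/2$;*
- *$\sup_K\mathbb E\operatorname{ex}(x)=O(\sqrt{\log(1/\sigma)})$ if $\gamma_n=e^{-\alpha n^2}$ with $\alpha>0$.*

**PROOF.** The transfers form a space of dimension $\operatorname{ex}(x)$. Suppose that $Az=0$ for a nonzero transfer $z$. Then $x+\epsilon z$ remains a minimizer as $\epsilon$ increases, until one of its nonzero coefficients vanishes. This contradicts the choice of $x$. Thus $\operatorname{ex}(x)=\dim F(x)\le D$.

For the rates, take $S=\Lambda+\{-M,\dots,M\}$. In the first case $\delta(S)=O(M^{1/2-r})$, and we choose $M=\lceil\sigma^{-2/(2r+1)}\rceil$. In the second case $\delta(S)=O(e^{-\alpha M^2})$, and we choose $M=\lceil\sqrt{\log(1/\sigma)/\alpha}\,\rceil$. ∎

**Remark 1** *The rectangular window has $r=1$ and the Hann window has $r=3$. For the Gaussian window the normalization of $\lambda$ hardly matters. If $\lambda$ decreases like a fixed power of $K$, then (7) still gives $\mathbb E\operatorname{ex}(x)=O(\sqrt{\log(K/\sigma)})$.*

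### 3.2. *Continuous time*

We call $g$ *band-limited* if only finitely many $\gamma_n$ are nonzero. A window that vanishes on an arc is never band-limited.

**Theorem 2** *Let $K=\infty$, and let $s,\sigma,\lambda,q$ be arbitrary.*

*(i) If $g$ is not band-limited, then for every $\Lambda$ the minimizer of $\Phi$ is almost surely unique and monophonic.*

*(ii) If $g$ is band-limited, let $\Lambda=\{0,m\}$, with $m$ larger than the diameter of the spectrum of $g$. Then, with positive probability, $\Phi$ has a minimizer in which both channels are active at all times.*

**PROOF.** Part (ii) is proved in Appendix A.1. For (i), we work on the event of probability one on which $\dim F(x)\le D<\infty$ for all minimizers.

Suppose that a minimizer $x$ is not monophonic. Then there are $\ell\ne\ell'$ and a set $E$ of positive measure on which $|x_\ell|$ and $|x_{\ell'}|$ are bounded away from zero. On $E$ put
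$$\phi=x_\ell/|x_\ell|,\qquad\phi'=x_{\ell'}/|x_{\ell'}|,\qquad v_t=\phi(t)g_{t,\ell}-\phi'(t)g_{t,\ell'} .$$
For every real $\theta\in L^\infty(E)$, the vector $\int_E\theta(t)v_t\,d\tau_\infty$ belongs to $F(x)$. Testing against a countable dense subset of $F(x)^\perp$ shows that $v_t\in F(x)$ for almost every $t\in E$. We remove the exceptional set from $E$.

With $\zeta=\phi'/\phi$, the functions
$$G_n(t)=\hat v_t(n)/\phi(t)=e^{-int}\big(\gamma_{n-\ell}-\zeta(t)\gamma_{n-\ell'}\big),\qquad n\in\mathbb Z,$$
therefore span a finite-dimensional complex space of functions on $E$. Infinitely many $n$ satisfy $\gamma_{n-\ell'}\neq0$, so the corresponding $G_n$ satisfy a nontrivial linear relation. This relation reads $P=\zeta Q$ on $E$, where $P$ and $Q$ are trigonometric polynomials and $Q\ne0$. On $E$ we then have
$$QG_n=e_{-n}\,(\gamma_{n-\ell}Q-\gamma_{n-\ell'}P).$$

A trigonometric polynomial is determined by its restriction to $E$. So the right-hand sides span a finite-dimensional space of trigonometric polynomials, and their degrees are bounded. This forces $\gamma_{n-\ell}Q=\gamma_{n-\ell'}P$ for all large $|n|$. At a point of $E$ where $Q\neq0$ we have $|P|=|Q|$, whence $|\gamma_{n-\ell}|=|\gamma_{n-\ell'}|$ for large $|n|$. Since $\gamma_n\to0$, the window is band-limited, a contradiction.

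Thus every minimizer is monophonic. Two minimizers satisfy (3) with the same $h$, and their midpoint is also a minimizer. The midpoint can be monophonic only if they coincide. ∎

**Corollary 1** *In case (i), almost surely, replacing $\|x\|_{1,q}$ in (2) by the nonconvex quantity $\|x\|_{p,q}$ leaves the unique global minimizer unchanged, for every $0<p<1$.*

**PROOF.** We have $\|x\|_{p,q}\ge\|x\|_{1,q}$, with equality when $x$ is monophonic. ∎

**Remark 2** *The proof that $\mathbb ED<\infty$ uses only that $t\mapsto g_{t,\ell}$ is measurable and bounded in a separable Hilbert space, real or complex. If the atoms of such a dictionary are linearly independent, infinitely many $v_t$ cannot lie in a finite-dimensional space. Conclusion (i) then follows. This gives a general sufficient condition for perfect switching in problems such as that of [4], when the target is perturbed by white noise of any level.*

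## 4. Estimation with the Gaussian window

From now on $\gamma_n=e^{-\alpha n^2}$, so that $g$ is a periodized Gaussian. We write $\gamma_u=e^{-\alpha u^2}$ for real $u$, and $\gamma_\infty=0$. For $0<\sigma\le1$ put
$$B=\sqrt{\log(1/\sigma)/\alpha},\qquad\text{so that }\gamma_B=\sigma .$$

**Definition 2** *A tie is a point $t\in\mathbb T$ at which two or more channels attain $\mu(t)$. The number of ties is denoted by $Z$. If $K=\infty$ and $Z<\infty$, a note is a maximal arc on which the same channel is active almost everywhere. The number of notes is denoted by $N$.*

The functions $V_\ell h$ are continuous. By (3), a single fixed channel is therefore active between two consecutive ties. Hence $N\le\max(Z,1)$, and for finite $K$ at most $Z$ frames have several active channels.

**Theorem 3** *There are $C,c>0$, depending only on $\alpha,\Lambda,\|s\|,\lambda,q$, such that for all $K\le\infty$, all $\sigma\le1$ and all integers $M\ge3B$,*
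$$\mathbb P(Z>3L^2M)\le Ce^{-cM^2}.$$
*In particular, for $K=\infty$ the estimate of every signal almost surely has finitely many notes, and $\mathbb EN=O(1+\sqrt{\log(1/\sigma)})$.*

**PROOF.** See Appendix A.2. ∎

## 5. An illustration: a chord of two tones

Take $q=2$ and $s=e_m+e_{-m}$, with $m\geq1$ and $\pm m\in\Lambda$. By modulation, this also covers the chords $e_{\ell_0-m}+e_{\ell_0+m}$. We assume that the window resolves the two tones, in the sense that
$$\gamma_{\ell-m}+\gamma_{\ell+m}<1-\gamma_{2m}\qquad\text{for all }\ell\in\Lambda\setminus\{\pm m\}.\tag{8}$$
This condition is empty if $\Lambda=\{\pm m\}$. It holds for every $\Lambda$ once $m$ is large enough in terms of $\alpha$.

**Theorem 4** *There is $K_0=K_0(\alpha,m,\Lambda,\lambda)$ with the following property. With probability tending to one as $\sigma\to0$, for all $K_0\le K\le\infty$ simultaneously, every minimizer uses only the channels $\pm m$, and:*

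*(i) if $K\le2B-1$, both tones are active in every frame;*

*(ii) if $K>2B-1$, then $Z\le2B+4m+4$, so at most that many frames contain both tones;*

*(iii) if $K=\infty$, the two tones alternate, and*
$$2B-1\le N\le2B+4m+4.$$

**PROOF.** See Appendix A.3. ∎

Part (i), with $K=\lfloor2B-1\rfloor$, shows that the Gaussian rate in Theorem 1 is optimal. Part (iii) shows the same for Theorem 3.

**Remark 3** *Before periodization, the window has standard deviation $w=\sqrt{2\alpha}$. The critical hop and the mean duration of a note are both asymptotic to*
$$\frac{\pi}{B}=\frac{\pi w}{\sqrt{2\log(1/\sigma)}} .$$
*The alternation is fast enough for the window to smooth it out. Indeed, by (A.4) below, for $K=\infty$ the reconstruction $Ax$ is within $O(\sigma B^2)$ of a multiple of the chord. The signal is thus well reconstructed, while the support of the coefficients shows only one partial at a time.*

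## 6. Conclusion and outlooks

On a strongly overlapping Gabor system, elitist regression keeps at most one coefficient in almost every frame, however many partials the signal has. Table 1 collects the results.

| Window | Expected excess, uniformly in $K$ | Continuous time |
|---|---|---|
| Band-limited | $O(1)$ | Two channels can stay active |
| Not band-limited, $\gamma_n=O(\lvert n\rvert^{-r})$ | $O(\sigma^{-2/(2r+1)})$ | Unique and monophonic |
| Gaussian | $O(B)$, attained | $O(B)$ notes on average; $2B+O(1)$ for two equal tones |

Table 1. Behavior of the estimator as $\sigma\to0$, for a fixed set of channels.

The bounds concern complex noise, and their constants grow with the set of channels. They do not predict the support at the particular sizes used in the experiment of [6]. Three questions remain open here: whether compactly supported windows give finitely many notes, whether the exponent $2/(2r+1)$ is optimal, and what the exact count is for chords with unequal amplitudes or more than two tones.

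## Appendix A. Proofs

### A.1. *Proof of Theorem 2 (ii)*

Let $S=\{n:\gamma_n\ne0\}$, $n_0=\min S$ and $W=\operatorname{span}\{e_n:n\in S\}$. The range of $A$ lies in $W'=W\oplus e_mW$, which has real dimension $4|S|$. The functional depends only on the projection of $y$ onto $W'$, and this projection has a positive density. It therefore suffices to find a nonempty open set of suitable data in $W'$.

The map $h\mapsto(V_0h,e_{-m}V_mh)$ is an isomorphism from $W'$ onto $W\times W$. The real space $\Theta=\{\operatorname{Re}(e_{-n_0}G):G\in W\}$ has dimension $2|S|-1$.

Take $(H,\varphi,\theta)\in W\times\mathbb R\times\Theta$ near $(e_{n_0},0,0)$. Define $h\in W'$ by $V_0h=H$ and $V_mh=e^{i\varphi}e_mH$. Define $x$ by (3) with $\omega=(\frac12+\theta,\frac12-\theta)$, and put $y=\lambda h+Ax$. By Proposition 1, $x$ is a minimizer for $y$. Both of its channels are active at all times.

The datum $y$ determines $h$ and $Ax$. It therefore determines $H$, $\varphi$, and the Fourier coefficients on $S$ of $\theta|H|^{q'-2}H$. The linear map from $\theta\in\Theta$ to these coefficients is injective for $H=e_{n_0}$, hence also for nearby $H$. So $(H,\varphi,\theta)\mapsto y$ is a continuous injection of an open subset of $\mathbb R^{4|S|}$ into $W'$. Its image is open by Brouwer's invariance of domain. ∎

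### A.2. *Proof of Theorem 3*

We begin with three facts that are also used in A.3.

First, for real $M\ge1$ let $\mathcal E_M$ be the event that $|\hat b(n)|\le M+|n|$ for all $n$. Its complement has probability at most $Ce^{-M^2/2}$.

Second, completing the square gives
$$\sum_n(1+|n|)\gamma_{n-\ell}\,e^{|n|R}\le C(1+R)\,e^{R^2/(4\alpha)+|\ell|R}\qquad(R\ge0,\ \ell\in\Lambda).\tag{A.1}$$
Thus each $V_\ell h$ is almost surely entire. Every tie is a real zero of one of the periodic entire functions
$$d_{\ell,\ell'}(t)=V_\ell h(t)\overline{V_\ell h(\bar t)}-V_{\ell'}h(t)\overline{V_{\ell'}h(\bar t)},\qquad\ell\neq\ell'.$$

Third, we need a standard consequence of the maximum principle.

**Lemma 1** *Let $d$ be entire and $2\pi$-periodic, with $|d|\le\Gamma$ on the lines $|\operatorname{Im}t|=R$, where $R>0$. If $d$ vanishes at $n$ distinct points of $\mathbb T$, then for $j\ge0$ and $0\le R'\le R$,*
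$$|\hat d(j)|\le\Gamma e^{-jR'}\Big(\frac{\cosh(R'/2)}{\sinh(R/2)}\Big)^n .$$

**PROOF.** Let $t_1,\dots,t_n$ be these zeros. The quotient $d(t)/\prod_i\sin((t-t_i)/2)$ is entire and has periodic modulus. We have $\sinh|v|\le|\sin(u+iv)|\le\cosh v$. By the maximum principle, the quotient is therefore bounded by $\Gamma\sinh(R/2)^{-n}$ on the strip $|\operatorname{Im}t|\le R$. Now compute $\hat d(j)$ on the line $\operatorname{Im}t=-R'$. ∎

To prove the theorem we may assume that $M$ is large, since bounded $M$ are covered by enlarging $C$. Fix $\ell\ne\ell'$ and put $d=d_{\ell,\ell'}$.

On $\mathcal E_M$ we have $\|Vy\|_{\infty,q'}\le CM$. By (4),
$$|\hat f(n)|\le CM^{q'-1}\max_{i\in\Lambda}\gamma_{n-i},\qquad|\hat y(n)|+|\hat h(n)|\le CM^{q'}(1+|n|).$$
By (A.1),
$$|d(t)|\le e^{2\alpha M^2+CM}\qquad\text{for }|\operatorname{Im}t|\le2\alpha M.\tag{A.2}$$

We next bound one Fourier coefficient of $d$ from below. Put $\chi_n=\gamma_{n-\ell}^2-\gamma_{n-\ell'}^2$. Since $\gamma_{u+M}\gamma_{u-M}=\gamma_u^2\gamma_M^2$,
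$$\lambda^2\gamma_M^{-2}\,\hat d(2M)=\sum_n\chi_n\,(\hat y-\hat f)(n+M)\,\overline{(\hat y-\hat f)(n-M)}.$$
After expanding the product, each term that contains $\hat f$ is bounded on $\mathcal E_M$ by
$$e^{-2\alpha n^2-\alpha(M-|n|)^2+C(M+|n|)} .$$
Since $2n^2+(M-|n|)^2=\frac23M^2+3(|n|-M/3)^2$, these terms sum to at most $e^{-2\alpha M^2/3+CM}$.

The remaining part is $Y=\sum_n\chi_n\,\hat y(n+M)\overline{\hat y(n-M)}$. Condition on all noise coordinates except $\xi=\operatorname{Re}\hat b(\ell+M)$ and $\xi'=\operatorname{Re}\hat b(\ell-M)$. Only the term $n=\ell$ contains both, so
$$\operatorname{Re}Y=\sigma^2\chi_\ell\big((\xi+\beta)(\xi'+\beta')+\beta''\big)$$
for some constants $\beta,\beta',\beta''$. Here $\chi_\ell=1-\gamma_{\ell-\ell'}^2>0$. The event $|\xi'+\beta'|\le\epsilon$ has probability at most $\epsilon$. Conditioning on $\xi'$ outside this event gives
$$\mathbb P(|Y|\le\sigma^2\chi_\ell\,\epsilon^2)\le2\epsilon .$$

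Take $\epsilon=e^{-\alpha M^2/9}$. Then $\sigma\ge\epsilon$, because $M\ge3B$. Outside an event of probability at most $Ce^{-cM^2}$, we obtain $|Y|\ge\chi_\ell\, e^{-4\alpha M^2/9}$, and hence
$$|\hat d(2M)|\ge c\,e^{-22\alpha M^2/9}.\tag{A.3}$$

Apply Lemma 1 with $R=2\alpha M$ and $R'=0$. If $d$ has $n$ zeros in $\mathbb T$, then (A.2) and (A.3) give
$$\sinh(\alpha M)^n\le e^{40\alpha M^2/9+CM}.$$
So $n\le5M$ for large $M$. Summing over the $L(L-1)/2$ pairs proves the theorem. ∎

### A.3. *Proof of Theorem 4*

Constants below depend only on $\alpha,m,\Lambda,\lambda$. Put
$$\rho=e^{-4\alpha m},\qquad\kappa=\gamma_{2m}=\rho^m,\qquad M=\lceil B\rceil+1,\qquad\eta=\gamma_{K-2m}+\sigma B^2 .$$
Note that $\gamma_{j+2m}=\kappa\rho^j\gamma_j$. We make $\eta$ as small as needed by taking $K_0>2m$ large and $\sigma$ small.

For a Fourier series $v$, write $v^\flat(n)=\hat v(n)-\overline{\hat v(-n)}$. We work on the event
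$$\mathcal E_B\cap\{|b^\flat(M+m)|\ge1/B\}.$$
It does not depend on $K$, and its probability tends to one.

*Step 1: comparison with a two-voice solution.* Let
$$a=\big(\lambda+\tfrac12(1+\kappa^2)\big)^{-1},\qquad h^0=as,\qquad U=a(e_m+\kappa e_{-m}).$$
On $\mathbb T$ we have $V_mh^0=U$ and $V_{-m}h^0=\bar U$. For the other channels, (8) gives
$$\sup|V_\ell h^0|<a(1-\kappa)\le|U| .$$

Put $x^0_m=U/2$, $x^0_{-m}=\bar U/2$, and $x^0_\ell=0$ otherwise. Let $f^0=Ax^0$. By Proposition 1, $x^0$ is a minimizer for the datum $s_K=\lambda h^0+f^0$. For $K=\infty$ one computes $f^0=\frac a2(1+\kappa^2)s$, so $s_\infty=s$. For finite $K$, the additional terms of $f^0$ lie at the frequencies $\pm m+\nu K$ with $\nu\ne0$, and $\|s-s_K\|\le C\gamma_{K-2m}$.

Let $x$ be a minimizer for $y$. By (4), $\|x\|_{1,2}\le C$. Write $b=b'+b''$, where $b'$ contains the frequencies $|n|\le2B$. Then $\|b'\|\le CB^{3/2}$ and $\sup|V_\ell b''|\le C\sigma$. So (5), applied to $y$ and $s_K$, gives
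$$\|f-f^0\|^2\le C\eta\|f-f^0\|+C\sigma^2.$$
Put $k=h-h^0=(s-s_K+\sigma b-f+f^0)/\lambda$. We obtain
$$\|f-f^0\|\le C\eta,\qquad|\hat k(n)|\le C\eta(1+|n|),\qquad\sup_{\mathbb T}|V_\ell k|\le C\eta.\tag{A.4}$$

For small $\eta$, only the channels $\pm m$ can therefore attain $\mu(t)$, at any $t\in\mathbb T$. Write $\omega_{\pm m}=(1\pm\theta)/2$, with $|\theta|\le1$. Both tones are active exactly where $|\theta|<1$.

*Step 2: the low frequencies of $\theta|U|^2$ are small.* By (3) and (A.4),
$$x_m-x_m^0=\tfrac12\theta U+O(\eta),\qquad x_{-m}-x_{-m}^0=-\tfrac12\theta\bar U+O(\eta).$$
Hence $v=\int\theta\,(Ug_{t,m}-\bar Ug_{t,-m})\,d\tau_K$ has norm at most $C\eta$.

Let $\psi=\theta|U|^2$. Fourier coefficients of $\theta$ and $\psi$ are taken with respect to $\tau_K$. Direct computation gives $\hat v(j+m)=a\gamma_jT_j$, where
$$T_j=(1-\kappa^2\rho^j)\,\hat\theta(j)+\kappa(1-\rho^j)\,\hat\theta(j+2m).$$
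Thus $|T_j|\le C\eta/\gamma_j$ for all $j\in\mathbb Z$. Moreover,
$$T_j+\kappa T_{j-2m}=(1-\rho^j)\big[(1+\kappa^2)\hat\theta(j)+\kappa\hat\theta(j+2m)+\kappa\hat\theta(j-2m)\big]=(1-\rho^j)\,a^{-2}\hat\psi(j).$$
For $j\ge1$ we have $\gamma_{j-2m}\ge c\gamma_j$. Since $\psi$ is real, it follows that
$$|\hat\psi(j)|\le C\eta/\gamma_j\qquad(j\ne0).\tag{A.5}$$

The mean of $\psi$ needs a separate argument. For $j\ge0$, the bound on $T_j$ gives
$$|\hat\theta(j)|\le\kappa|\hat\theta(j+2m)|+C\eta/\gamma_j.$$
Iterating $J$ times and using $|\hat\theta|\le1$ bounds $|\hat\theta(0)|$ and $|\hat\theta(\pm2m)|$ by $\kappa^J+C_J\eta$. Put $c_0=a^2(1-\kappa)^2/2$. Choosing $J$ large and then $\eta$ small gives $|\hat\psi(0)|\le c_0$. Since $|U|^2\ge2c_0$, the function $\psi^\circ=\psi-\hat\psi(0)$ satisfies
$$\theta\psi^\circ\ge c_0\qquad\text{wherever }|\theta|=1.\tag{A.6}$$

*Step 3: proof of (i).* Let $K\le2B-1$. By discrete Fourier inversion and (A.5), at every frame
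$$|\psi^\circ|\le\frac{CK\eta}{\gamma_{K/2}}\le CK\,\frac{\gamma_{K-2m}}{\gamma_{K/2}}+CB^3\,\frac{\gamma_B}{\gamma_{B-1/2}}.$$
The first term tends to zero as $K\to\infty$, and the second as $B\to\infty$. So $|\psi^\circ|<c_0$ for $K\ge K_0$ and small $\sigma$. By (A.6), $|\theta|<1$ at every frame.

*Step 4: proof of (ii).* Let $K>2B-1$, so that $\eta\le2\sigma B^2$ for small $\sigma$. The ties are the real zeros of $d=d_{m,-m}$. By (A.1) and (A.4),
$$|V_{\pm m}k(t)|\le C\sigma B^3e^{R^2/(4\alpha)+mR}\qquad\text{for }|\operatorname{Im}t|\le R\le2\alpha B.\tag{A.7}$$
For $R=2\alpha B$ we have $e^{R^2/(4\alpha)}=1/\sigma$. On that strip, therefore, $|d|\le CB^6e^{2mR}$.

Put $j=M+2m$. We claim that
$$|\hat d(j)|\ge c\,\sigma\gamma_M/B.\tag{A.8}$$
On $\mathbb T$ we have $d=d_1+d_2$, where
$$d_1=2\operatorname{Re}(\bar U\,V_mk-U\,V_{-m}k),\qquad d_2=|V_mk|^2-|V_{-m}k|^2 .$$
Computing $\hat d_2(j)$ on the line $\operatorname{Im}t=-\alpha B$ and using (A.7) gives $|\hat d_2(j)|\le CB^6\sigma^{5/2}$. This is negligible compared with the right-hand side of (A.8), because $\gamma_M\ge\sigma e^{-CB}$.

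For $d_1$, put $p_n=\gamma_{n-m}-\kappa\gamma_{n+m}$. Then
$$\bar U\,V_mk-U\,V_{-m}k=a\sum_n\hat k(n)\,(p_ne_{n-m}-p_{-n}e_{n+m}),$$
and consequently
$$\hat d_1(j)=a\big[p_{m+j}\,k^\flat(j+m)-p_{m-j}\,k^\flat(j-m)\big].$$
We have $0\le p_{m+j}\le\rho^M\gamma_M$, so the first product is $O(\rho^MB^3\sigma\gamma_M)$ by (A.4). In the second product, $p_{m-j}=-\kappa(1-\rho^M)\gamma_M$.

At $n=\pm(M+m)$ we have $\lambda\hat k(n)=\sigma\hat b(n)-\hat f(n)$. Only the channels $\pm m$ are active, so $|\hat f(n)|\le C\gamma_M\le C\sigma e^{-2\alpha B}$. Our choice of event then gives $|k^\flat(j-m)|\ge c\sigma/B$. The second product thus dominates, and (A.8) follows.

Apply Lemma 1 with $R=2\alpha B$ and $R'=\log B$. Taking logarithms gives
$$Z\Big(\frac{R-R'}2-O(1/B)\Big)\le\alpha B^2+\alpha M^2+2mR-jR'+O(\log B).$$
Since $\alpha B^2+\alpha M^2=MR+\alpha(M-B)^2$, the right-hand side is $j(R-R')+O(\log B)$. So $Z\le2j+o(1)$. As $Z$ is an integer, for small $\sigma$ we get
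$$Z\le2j\le2B+4m+4.$$

*Step 5: proof of (iii).* We use the test polynomial from the classical proof of the Sturm–Hurwitz theorem (see [5]).

For $K=\infty$, Step 4 shows that $\theta=\operatorname{sign}d$ almost everywhere. Let $t_1,\dots,t_{2\nu}$ be its sign changes, so that $2\nu\le Z$. The function
$$P(t)=\pm\prod_{i=1}^{2\nu}\sin\frac{t-t_i}2$$
is a real trigonometric polynomial of degree $\nu$. We choose the sign so that $\theta P=|P|$. By (A.6) and (A.5),
$$c_0\|P\|_{L^1}\le\int\psi^\circ P\,d\tau_\infty=\sum_{0<|n|\le\nu}\hat\psi(n)\hat P(-n)\le\frac{C\nu\,\sigma B^2}{\gamma_\nu}\,\|P\|_{L^1}.$$
If $\nu\le B-\frac12$, the last fraction is at most $CB^3\gamma_B/\gamma_{B-1/2}$, which tends to zero. This is impossible for small $\sigma$. Hence $N=2\nu>2B-1$, and the upper bound on $N$ follows from (ii). ∎

## References

[1] Z. Artstein, Discrete and continuous bang-bang and facial spaces or: look for the extreme points, SIAM Review 22 (1980) 172–185.

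[2] C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay, P. Weiss, On representer theorems and convex regularization, SIAM Journal on Optimization 29 (2019) 1260–1281.

[3] F. Campbell, G. I. Allen, Within group variable selection through the Exclusive Lasso, Electronic Journal of Statistics 11 (2017) 4220–4257.

[4] C. Clason, A. Rund, K. Kunisch, R. C. Barnard, A convex penalty for switching control of partial differential equations, Systems & Control Letters 89 (2016) 66–73; arXiv:1702.07505.

[5] A. Eremenko, D. Novikov, Oscillation of Fourier integrals with a spectral gap, Journal de Mathématiques Pures et Appliquées 83 (2004) 313–365.

[6] M. Kowalski, Sparse regression using mixed norms, Applied and Computational Harmonic Analysis 27 (2009) 303–324.

[7] M. Kowalski, B. Torrésani, Sparsity and persistence: mixed norms provide simple signal models with dependent coefficients, Signal, Image and Video Processing 3 (2009) 251–264.

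[8] M. Meyer, M. Woodroofe, On the degrees of freedom in shape-restricted regression, The Annals of Statistics 28 (2000) 1083–1104.

[9] R. M. Starr, Quasi-equilibria in markets with non-convex preferences, Econometrica 37 (1969) 25–38.

[10] C. M. Stein, Estimation of the mean of a multivariate normal distribution, The Annals of Statistics 9 (1981) 1135–1151.

[11] J. Taylor, The geometry of least squares in the 21st century, Bernoulli 19 (2013) 1449–1464.

[12] Y. Zhou, R. Jin, S. C. H. Hoi, Exclusive Lasso for multi-task feature selection, in: International Conference on Artificial Intelligence and Statistics, 2010.

[13] E. Zuazua, Switching control, Journal of the European Mathematical Society 13 (2011) 85–117.
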